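# The Price of Reusing Data in Distributed Learning: Divergence of Private Gradient Tracking and a Tight $1/(m\log t)^2$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proposed a locally differentially private gradient-tracking algorithm in which each learner differentiates its whole data history at every step. They stated a dimension-free error bound $O(T^{-(1-v)})$ for smooth losses whose global expectation is convex. We show that this bound fails. The error at time $T$ can be of order $T^{1-v}$, and no nonincreasing stepsizes bounded by one guarantee better than order $1/\log^2T$. We then ask whether cooperation can remove the underlying overfitting. Let $m$ learners share one objective and hold $t$ samples each, and allow any number of queries to their empirical gradients, at arbitrary linear combinations of earlier answers. For $m\le t^{1/5}$, we prove that the optimal dimension-free error is $\Theta(1/(m\log t)^2)$. Each additional dataset is therefore worth only $\Theta(\log t)$ accelerated gradient steps, and a polynomial rate requires polynomially many learners.

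## I. Introduction

Distributed learning lets many devices train one model while each keeps its own data. Gradient-tracking methods such as Push-Pull [2] do this over directed graphs. Chen and Wang [1] extended them to streaming data under local differential privacy (LDP), with a privacy budget that stays finite over an infinite horizon. Their learners reuse all past samples at every step. Their analysis assumes convexity only of the global population objective, and their error bounds do not involve the dimension.

Reusing data can cause overfitting in high dimension. For nonsmooth convex losses, this is known for empirical minimizers [3]–[5] and for gradient descent [6]–[8]. The closest result to ours, by Amir, Carmon, Koren and Livni [9], shows that every full-batch method needs $\Omega(\alpha^{-4})$ iterations to reach error $\alpha$. That is a limit on running time, since enough iterations recover the optimal error. Losses that are convex only in expectation were studied in [10], and the connection with adaptive data analysis in [11].

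These lower bounds concern a single dataset. In a network, one learner's gradient can be checked against another's, and a detected error can be subtracted. A lower bound for networks must withstand every such cancellation.

The main contributions are as follows:

- We give a two-learner counterexample to the convex convergence bound of [1]. The algorithm starts at an optimum and reaches error $\Omega(T^{1-v})$. Retuning the stepsizes does not restore a polynomial rate.
- For $m$ stored datasets, we prove the lower bound $\Omega(1/(m\log(mt))^2)$ for all span methods, with unlimited computation and communication. The proof builds a subspace that all $m$ empirical gradients preserve and that stays far from the optimum.
- For strongly convex objectives, the same construction shows that a convergence exponent independent of the condition number $L/\mu$ requires $\Omega(\sqrt{L/\mu})$ learners.
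- We match the convex bound up to an absolute constant when $m\le t^{1/5}$.

We borrow sample-indexed coordinates from [3], [4], the recording of the sample in the iterate from [7], [8], and Nesterov's chain [12] with a flat region as in [13]. The matching algorithm is a form of data echoing [14].

Sec. II states the problem. Sec. III treats the algorithm of [1]. Sec. IV constructs the instance for $m$ learners, and Sec. V derives the optimal rate. Sec. VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

The symbols $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean unless marked, and $x_+$ is the entrywise positive part. A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. This is equivalent to convexity of both functions $\frac L2\|\cdot\|^2\pm f$, so it can be checked along lines.

We fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0.89]$ and $1$ on $[0.9,\infty)$, and put $\chi=1-\omega$.

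### B. Online gradient tracking with LDP

Learner $i\in[m]$ receives independent samples $\xi_{i,0},\xi_{i,1},\dots$ from a distribution $\mathcal P_i$. Define
$$f_i=\mathbb E_{\xi\sim\mathcal P_i}l(\cdot,\xi),\qquad F=\frac1m\sum_if_i,\qquad f_{i,t}=\frac1{t+1}\sum_{k=0}^tl(\cdot,\xi_{i,k}).$$
Algorithm 1 of [1] is
$$\begin{aligned}\mathbf s_{t+1}&=\mathbf C\mathbf s_t+\boldsymbol\zeta_t+\lambda_t\nabla\mathbf f_t(\boldsymbol\theta_t),\\ \boldsymbol\theta_{t+1}&=\mathbf R\boldsymbol\theta_t+\boldsymbol\vartheta_t-Z_t^{-1}(\mathbf s_{t+1}-\mathbf s_t).\end{aligned}\tag{1}$$
Here $\mathbf R$ is row stochastic, $\mathbf C$ is column stochastic, and $Z_t=m\operatorname{diag}(\mathbf R^t)$. Row $i$ of $\nabla\mathbf f_t(\boldsymbol\theta_t)$ is $\nabla f_{i,t}(\theta_{i,t})$. The terms $\boldsymbol\zeta_t,\boldsymbol\vartheta_t$ mix the neighbors' noise vectors, which have i.i.d. Laplace coordinates and prescribed total variances.

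**Assumption 1.** The function $F$ is convex and has a minimizer $\theta^*$. Each $l(\cdot,\xi)$ is $L$-smooth and satisfies $\|\nabla l(\cdot,\xi)\|_1\le c_l$.

This implies Assumptions 2, 3 and 5 of [1], with $\mu=0$ and $D=\kappa=c_l$.

### C. Learning from stored datasets

Now let each learner hold $t\ge2$ samples, with empirical objective $\hat f_i=f_{i,t-1}$.

**Definition 1.** A *span method* repeatedly chooses a learner $i$ and a point $\theta$ in the linear span of all earlier answers, and receives $\nabla\hat f_i(\theta)$. Its output also lies in this span. Its choices may be adaptive and randomized, and their number is unlimited.

This is the usual model for first-order lower bounds [12]. It includes gradient tracking and its accelerated variants on any graph, started at zero.

**Definition 2.** The class $\mathcal C(L,\mu,r)$ consists of the problems, in any finite dimension, such that:

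1. $f_1=\dots=f_m=F$, and $F$ is $\mu$-strongly convex with a minimizer of norm at most $r$;
2. each $l(\cdot,\xi)$ is $L$-smooth, and $\|\nabla l(\cdot,\xi)-\nabla F\|\le Lr$;
3. if $\mu=0$, then $\|\nabla F\|\le Lr$.

Item 3 is omitted for $\mu>0$ because a strongly convex function on $\mathbb R^n$ cannot have a bounded gradient. Item 1 is the case most favorable to cooperation, since every learner can stand in for every other.

## III. Online Gradient Tracking Overfits Its History

**Theorem 1.** Run (1) with $m=2$, $\mathbf R=\mathbf C=\frac12\mathbf 1\mathbf 1^{\top}$, zero initial states, and any prescribed noise variances. Let $\mathcal E_T=\max_i\mathbb E[F(\theta_{i,T})-F(\theta^*)]$. For every sufficiently large $T$, each of the following holds for some problem satisfying Assumption 1 with $L,c_l\le C$.

1. If $\lambda_t=\lambda_0(t+1)^{-v}$ with $v\in(0,1)$, then $\theta^*=0$ and $\mathcal E_T\ge c\lambda_0T^{1-v}$.
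2. If $1\ge\lambda_0\ge\lambda_1\ge\dots\ge0$, then $\|\theta^*\|\le2$ and $\mathcal E_T\ge c/\ln^2T$.

*Proof.* See Appendix A. ∎

**Remark 1.** Part 1 contradicts Theorem 3 of [1], whose explicit constant does not depend on the dimension. The proof there bounds $\mathbb E\|\nabla f_{i,t}(\theta_{i,t})-\nabla f_i(\theta_{i,t})\|^2$ by $\kappa^2/(t+1)$. That estimate holds at a fixed point, but $\theta_{i,t}$ depends on the samples.

Our dimension grows with $T$. The example therefore does not rule out bounds with dimension-dependent constants, and it does not affect the finiteness of the privacy budget proved in [1].

## IV. A Hard Instance for $m$ Learners

The population objective is a chain in variables $y_1,\dots,y_K$. Every reachable value of $y_j$ comes with a contamination $z_j$ that records which datasets produced it.

A learner already in the record enlarges the contamination by a constant factor at each link. A new learner allows the contamination to be reduced by a polynomial factor, but enters the record. This can happen only $m$ times, so the contamination dominates after $O(m\log(mt))$ links.

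### A. The construction

For a large absolute constant $C_1\ge2$, fixed last, put
$$\delta=(mt)^{-C_1},\quad\gamma=\delta^{1/8},\quad N=\lceil\delta^{-2}\rceil,\quad\beta=\tfrac{\sqrt5}2,\quad J=\lceil45m\ln(1/\delta)\rceil,\quad K=3J.$$

**Labels.** Let $\Xi_1,\dots,\Xi_m$ be disjoint sets of size $N$, one per learner. A *history* $h$ is a possibly empty sequence of $t$-element subsets of distinct sets $\Xi_i$. We write $|h|$ for its length and $hS$ for its extension by $S$. Learner $i$ is *new* for $h$ if $h$ contains no subset of $\Xi_i$.

The label set $I$ and the weight vector $M\in\mathbb R^I$ consist of:

- each nonempty history $h$, with $M_h=\delta^{-4|h|}$;
- each *tag* $(h,\xi)$, where $\xi\in\Xi_i$ and $i$ is new for $h$, with $M_{h,\xi}=\delta^{-4|h|-2}$.

If $k$ is new for $h$, the *group* $(h,k)$ consists of the labels $(h,\xi')$ with $\xi'\in\Xi_k$ and the labels $hS$ with $S\subset\Xi_k$. Distinct groups are disjoint. In the coordinates of this group, let $E_S$ be the plane spanned by $\sum_{\xi'\in S}e_{h,\xi'}$ and $e_{hS}$.

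**Readings.** A sample $\xi\in\Xi_i$ maps $\zeta\in\mathbb R^I$ to a vector $\sigma(\zeta)$ of *readings*. Each reading $\sigma_\alpha$ has a weight $d_\alpha>0$. There are three kinds.

(R1) For each history $h$ with a set containing $\xi$, take $\sigma_\alpha=\zeta_h$ and $d_\alpha=M_h$.

(R2) For each nonempty $h$ for which $i$ is new, take $\sigma_\alpha=\delta(\zeta_h+\zeta_{h,\xi})$ and $d_\alpha=\delta(M_h+M_{h,\xi})$.

(R3) For each group $(h,k)$ and each $t$-set $S\subset\Xi_k$, let $w$ be the restriction of $\zeta$ to the group. Take
$$\sigma_\alpha=\delta\,\chi\!\left(\frac{2t\operatorname{dist}(w,E_S)^2}{\|w\|^2}\right)\Big(\sum_{\xi'\in S}\zeta_{h,\xi'}+\zeta_{hS}\Big),\qquad d_\alpha=\delta\Big(\sum_{\xi'\in S}M_{h,\xi'}+M_{hS}\Big),$$
with $\sigma_\alpha=0$ if $w=0$.

The first kind amplifies a record, the second attaches a new sample to it, and the third merges the tags of one dataset into a longer record.

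**A substitute for $\frac12s_+^2$.** For $\rho>0$, define
$$H_\rho(s,\zeta)=\max_{\eta\ge0,\ \langle d,\eta\rangle\le\rho\Theta}\Big\{\Theta s+\langle\eta,\sigma(\zeta)\rangle-\tfrac12\Theta^2-\tfrac12\|\eta\|^2\Big\}.\tag{2}$$
The maximizer $(\Theta,\eta)$ is the projection of $(s,\sigma)$ onto a polyhedral cone. Hence
$$\Theta=s+\rho\nu,\qquad\eta=(\sigma-\nu d)_+\tag{3}$$
for a multiplier $\nu\ge0$. We call the maximum *tight* if $\langle d,\eta\rangle=\rho\Theta$. Otherwise $\nu=0$, and
$$s>0,\qquad\langle d,\sigma_+\rangle<\rho s,\qquad H_\rho=\tfrac12s^2+\tfrac12\|\sigma_+\|^2.\tag{4}$$

**Links.** The parameter is $x=(y_j,z_j)_{j=1}^K$, with $y_j\in\mathbb R$ and $z_j\in\mathbb R^I$. Set $y_{K+1}=0$ and $z_{K+1}=0$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\omega(s/(2\gamma))$. It is convex, vanishes for $s\le\gamma$, and satisfies $|\phi'(s)-s_+|\le2\gamma$. For link $j$, put
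$$\Phi=H_{\beta^j/\sqrt2}\big(y_j-y_{j+1},\sqrt2(z_j-\beta z_{j+1})\big),\qquad P_j^\pm=H_{\beta^j/3}(\pm y_j,\pm3z_j),$$
$$a=P_j^++P_{j+1}^-,\qquad b=P_j^-+P_{j+1}^+.$$
With $A=\sqrt{2a}$, $B=\sqrt{2b}$ and $D=\sqrt{2\Phi}$, the link is
$$\Lambda_j^\xi=\psi(a,b,\Phi):=\omega(D/A)\,\phi(D)+\chi(D/A)\,\omega(20B/A)\,\phi(A-B).\tag{5}$$
When $A=0$, we set $\psi=\phi(D)$. Finally, for $\tau\in(0,1]$, let
$$G_\xi=-\tau\big(y_1+\beta\delta^2[z_1]_{\emptyset,\xi}\big)+\sum_{j=1}^K\Lambda_j^\xi,\qquad G=-\tau y_1+\sum_{j=1}^K\phi(y_j-y_{j+1}).$$

### B. Supporting lemmas

Fix $t$-sets $S_i\subset\Xi_i$, which will be the datasets. Call a history *true* if all its sets are among $S_1,\dots,S_m$. Call a tag $(h,\xi)$ true if $h$ is true and $\xi\in\bigcup_iS_i$.

Let $V\subset\mathbb R^I$ consist of the vectors $\zeta$ supported on true labels for which $\zeta_{h,\xi}$ is constant over $\xi\in S_i$, for each $h$ and $i$. Define the subspace
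$$W=\{x:\ z_j\in V\ \text{ and }\ \beta^jy_j=\langle M,z_j\rangle\ \text{ for all }j\}.$$
Let $Q_\xi$ be the projection onto the coordinates in (R1). The constants in the following lemmas do not depend on $C_1$.

**Lemma 1.** (i) Let primes denote derivatives along a line. Outside finitely many points of the line,
$$\|\sigma\|\le\|Q_\xi\zeta\|+C\delta t^2\|\zeta\|,\qquad\|\sigma'\|\le\|Q_\xi\zeta'\|+C\delta t^2\|\zeta'\|,\qquad\sum_\alpha|\sigma_\alpha\sigma_\alpha''|\le C\delta^2t^4\|\zeta'\|^2.$$

(ii) If $\xi\in S_i$, then $\sigma$ is linear on $V$. At $\zeta\in V$, the nonzero readings have the same indices, values and weights for all $\xi\in S_i$. Each of them satisfies $\langle M,\nabla\sigma_\alpha\rangle=d_\alpha$, and its gradient averaged over $\xi\in S_i$ lies in $V$.

(iii) If $\xi\in S_i$ and $\zeta\in V$, then $\langle d,\sigma(\zeta)_+\rangle\ge\langle M,\zeta\rangle$.

*Proof.* See Appendix B. ∎

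**Lemma 2.** For every $i$ and every $x\in W$, we have $\frac1t\sum_{\xi\in S_i}\nabla G_\xi(x)\in W$.

*Proof.* See Appendix C. ∎

**Lemma 3.** Each $G_\xi$ is $C$-smooth. On the ball $\|x\|\le3$, the function $\frac1N\sum_{\xi\in\Xi_i}G_\xi-G$ has absolute value, gradient norm and smoothness constant at most $CKt^2\sqrt\delta$.

*Proof.* See Appendix D. ∎

## V. Learning Accuracy Analysis

### A. Lower bound

**Theorem 2.** Let $m\ge1$, $t\ge2$ and $L,r>0$.

1. There is a problem in $\mathcal C(L,0,r)$ for which, with probability at least $1/2$ over the data, every output $\hat\theta$ of every span method satisfies
$$F(\hat\theta)-F(\theta^*)\ge\frac{c\,Lr^2}{(m\ln(mt))^2}.$$
2. If $0<\mu\le cL/m^2$, there is a problem in $\mathcal C(L,\mu,r)$ for which, in the same sense,
$$\|\hat\theta-\theta^*\|\ge c\,r\,(mt)^{-Cm\sqrt{\mu/L}}.$$

*Proof.* *The problem.* Take $u\in[1/J,1/(800m)]$, which is a nonempty interval for large $C_1$. Put $q=e^{-u}$ and $\mu_0=q+q^{-1}-2\ge u^2$.

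Let $y^\circ$ be the positive vector of norm $1/2$ with $y_j^\circ$ proportional to $q^j-q^{2K+2-j}$. Set $\tau=(1+\mu_0)y_1^\circ-y_2^\circ\in(0,1]$. Then $y^\circ$ is decreasing and is the stationary point of
$$-\tau y_1+\tfrac12\sum_{j=1}^K(y_j-y_{j+1})^2+\tfrac{\mu_0}2\|y\|^2.$$

With $\Psi(x)=\frac{\mu_0}2\|x\|^2+C_2(\|x\|-1)_+^2$, define
$$l(x,\xi)=\chi(\|x\|^2/9)\,G_\xi(x)+\Psi(x),\qquad F(x)=\chi(\|x\|^2/9)\,G(x)+\Psi(x).$$
For $\|x\|\le2$, the cutoff equals one and $G$ is convex. For $\|x\|\ge2$, the second term of $\Psi$ has Hessian at least $C_2$ times the identity. Thus $F$ is $\mu_0$-strongly convex for a large absolute constant $C_2$.

Let $p=1/(4mt)$. With probability $1-p$, learner $i$ draws a uniform element of $\Xi_i$. With probability $p$, it draws a special sample whose loss is
$$F-\frac{1-p}p\Big(\frac1N\sum_{\xi\in\Xi_i}l(\cdot,\xi)-F\Big).$$
Then $f_i=F$ exactly. For large $C_1$ we have $Kt^2\sqrt\delta\le p$. Lemma 3 then gives an absolute constant $C_3$ that bounds both the smoothness constant of every loss and $\|\nabla l-\nabla F\|$.

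*Confinement.* With probability at least $1-\frac14-mt^2/(2N)\ge\frac12$, no special sample appears and no sample repeats. On this event the datasets are $t$-sets $S_i\subset\Xi_i$. The gradients of the cutoff and of $\Psi$ are multiples of $x$, so Lemma 2 gives $\nabla\hat f_i(W)\subset W$ for every $i$. By induction, all queries and outputs of a span method lie in $W$.

*Distance from the optimum.* There are at most $3m^m(1+mt)\le\delta^{-2m}$ true labels, each of weight at most $\delta^{-4m}$. Also $\beta^J\ge\delta^{-5m}$. Hence every $x\in W$ satisfies $|y_j|\le\|z_j\|$ for $j>J$. Writing $x^\circ=(y^\circ,0)$, we obtain
$$\|x-x^\circ\|^2\ge\sum_{j>J}\big[(y_j-y_j^\circ)^2+y_j^2\big]\ge\frac12\sum_{j>J}(y_j^\circ)^2.$$

We have $q^j-q^{2K+2-j}\le q^j$ for all $j$. Since $uJ\ge1$, we also have $q^j-q^{2K+2-j}\ge(1-e^{-2})q^j$ for $j\le2J$. Summing geometric series gives
$$\sum_{j>J}(y_j^\circ)^2\ge(1-e^{-2})^3q^{2J}\|y^\circ\|^2.$$
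It follows that $\|x-x^\circ\|\ge0.28\,q^J$.

The bound on $\phi'$ gives $\|\nabla F(x^\circ)\|\le4\gamma\sqrt K$. Since $q^J\ge\delta^{1/16}$, the minimizer $x^*$ of $F$ satisfies
$$\|x^*-x^\circ\|\le4\gamma\sqrt K/\mu_0\le7\delta^{1/8}J^{5/2}\le0.03\,q^J$$
for large $C_1$. Therefore $\|x^*\|\le1$ and
$$\operatorname{dist}(x^*,W)\ge e^{-uJ}/4.\tag{6}$$

*Scaling.* Replace $l(x,\xi)$ by $(Lr^2/C_3)\,l(\theta/r,\xi)$. Part 2 follows from (6) with $u=\max\{1/J,\sqrt{C_3\mu/L}\}$.

For part 1, take $u=1/J$. Before scaling, continue $\Psi$ beyond radius $3$ as an affine function of $\|x\|$ with matching value and slope. Then $F$ is convex and has a bounded gradient, which we absorb into $C_3$. It remains $\mu_0$-strongly convex on the ball of radius $3$. By (6) and convexity, $F-F(x^*)\ge c/J^2$ on $W$. ∎

### B. Matching upper bound

Consider the accelerated iteration
$$\theta_k=w_{k-1}-L^{-1}\nabla\hat f_{i(k)}(w_{k-1}),\qquad w_k=\theta_k+\pi_k(\theta_k-\theta_{k-1}),\tag{7}$$
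with $\theta_0=w_0=0$. Each learner in turn performs $k_0=\lceil\frac1{25}\log_7t\rceil$ consecutive steps and is never queried again. On a strongly connected digraph, it passes the state to the next learner along a directed path.

We take $\pi_k=(k-1)/(k+2)$ if $\mu=0$, and $\pi_k=(1-\sqrt{\mu/L})/(1+\sqrt{\mu/L})$ otherwise.

**Theorem 3.** Let $m\le t^{1/5}$. On $\mathcal C(L,\mu,r)$, the last iterate of (7) satisfies
$$\mathbb E[F(\hat\theta)-F(\theta^*)]\le\begin{cases}CLr^2/(m\ln t)^2,&\mu=0,\\ CLr^2\big(t^{-cm\sqrt{\mu/L}}+(L/\mu)^2t^{-0.92}\big),&\mu>0.\end{cases}$$

*Proof.* Let $e_k=\nabla\hat f_{i(k)}(w_{k-1})-\nabla F(w_{k-1})$. Condition on the state received by a learner, which is independent of its data. Compare its steps with the continuation that uses $\nabla F$. At each point of that continuation, the empirical gradient has root-mean-square error at most $Lr/\sqrt t$.

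Let $\Delta_j$ be the largest root-mean-square distance between the two sequences of iterates during the first $j$ steps. The extrapolated points differ by at most $3\Delta_j$, so smoothness gives $\Delta_{j+1}\le6\Delta_j+r/\sqrt t$. The gradient error in step $j+1$ is at most $L(6\Delta_j+r/\sqrt t)$ in root mean square. Since $\Delta_0=0$,
$$(\mathbb E\|e_k\|^2)^{1/2}\le7^{k_0-1}Lr/\sqrt t\le Lr\,t^{-0.46}.$$

Propositions 2 and 4 of Schmidt, Le Roux and Bach [15] hold for arbitrary gradient errors. With $\varrho=1-\sqrt{\mu/L}$, they bound $F(\theta_k)-F(\theta^*)$ in the two cases by
$$\frac{2L}{(k+1)^2}\Big(\|\theta^*\|+\frac2L\sum_{j\le k}j\|e_j\|\Big)^2$$
and
$$\Big(\varrho^{k/2}\sqrt{2(F(0)-F(\theta^*))}+\sqrt{2/\mu}\sum_{j\le k}\varrho^{(k-j)/2}\|e_j\|\Big)^2.$$
Take $k=mk_0$ and apply Minkowski's inequality. In the first case, use $k^2t^{-0.46}\le C$. In the second, use $\sum_{j\le k}\varrho^{(k-j)/2}\le2\sqrt{L/\mu}$. ∎

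Theorems 2 and 3 show that the minimax error of span methods on $\mathcal C(L,0,r)$ is $\Theta(Lr^2/(m\ln t)^2)$ for $m\le t^{1/5}$. In particular, reaching the rate $t^{-(1-v)}$ of [1] from stored datasets requires $m\ln(mt)=\Omega(t^{(1-v)/2})$.

**Remark 2.** Theorem 2 concerns fixed datasets. An online method can avoid it by computing $(t+1)\nabla f_{i,t}-t\nabla f_{i,t-1}$ at one point. This recovers the gradient of the newest sample and discards the history. Theorem 1 shows that (1) does not avoid overfitting in this way.

## VI. Conclusions

When only the population objective is convex, full-history gradient tracking has no dimension-free polynomial rate. Cooperation among learners with stored datasets improves the optimal error by exactly a factor of order $m^2$ in the range $m\le t^{1/5}$, and leaves its dependence on the dataset size logarithmic.

Our instances have exponential dimension. Theorem 2 is proved for span methods, and its distributions $\mathcal P_i$ differ although their objectives coincide. Extending it to arbitrary queries and to identical distributions remains open.

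## Appendix

### A. Proof of Theorem 1

*Removing the noise.* Append coordinates on which the loss does not depend. As their number grows, the noise in the original coordinates tends to zero in probability, because its total variance is fixed. The iterates depend continuously on this noise. By Fatou's lemma, it suffices to treat (1) without noise.

Give learner 2 the zero loss, and put $p_t=-\lambda_t\nabla f_{1,t}(\theta_{1,t})$. Here $Z_0$ is twice the identity, and $Z_t$ is the identity for $t\ge1$. Solving (1) gives $\theta_{1,1}=p_0/2$ and, for $t\ge2$,
$$\theta_{1,t}=p_{t-1}+\tfrac12\sum_{k\le t-3}p_k-\tfrac14p_0,\qquad\bar\theta_t:=\tfrac12(\theta_{1,t}+\theta_{2,t})=\tfrac12\sum_{k<t}p_k-\tfrac14p_0.\tag{8}$$
By convexity, it suffices to bound $\mathbb EF(\bar\theta_T)-F(\theta^*)$ from below.

*The problem.* The symbols introduced in this proof are local to it. Fix $\varepsilon\in(0,1/4]$ and integers $4\le t_0<t_1\le\min\{2t_0,T\}$. Assume that $\lambda_{t_0}\le1$ and $\Sigma:=\sum_{t_0<t<t_1}\lambda_t\ge1$. Then $\lambda_{t_0+1}\ge1/T$.

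Put $N=T^2$ and $\delta=T^{-3}$. Learner 1 draws its samples $\xi_k$ uniformly from $\{\pm e_1,\dots,\pm e_N\}$. Let $\mathcal S$ be the family of sets of $t_0$ pairwise orthogonal such vectors. For $\theta=(y,z)\in\mathbb R^N\times\mathbb R^{\mathcal S}$, define
$$Y_S=\Big\{\sum_{\xi\in S}c_\xi\xi:\ c_\xi\ge\delta\Big\},\qquad g_S=\delta^2\chi\Big(\frac{9\operatorname{dist}(y,Y_S)^2}{\delta^2}\Big)\sin\frac{z_S}\delta,$$
$$U(z)=\max_{\|w\|_1\le1}\big\{\langle w,z\rangle-\tfrac12\|w\|^2\big\},\qquad h_\xi=U(\Pi_\xi z)+\sum_{S\ni\xi}g_S,$$
where $\Pi_\xi$ keeps the coordinates with $S\ni\xi$. The loss is
$$l(\theta,\xi)=-\langle\xi,y\rangle+\varepsilon U(z)-h_\xi+\mathbb E_{\xi'}h_{\xi'}.$$
Thus $F=\varepsilon U(z)/2$ is convex and has its minimum value $0$ at the origin.

The convex sets $Y_S$ are at distance at least $\delta$ from one another. So the functions $g_S$ have disjoint supports, are $C$-smooth, and satisfy $\|\nabla g_S\|_1\le C\delta\sqrt N\le C$. Moreover, $\nabla U$ is the projection onto the $\ell_1$ ball. Assumption 1 therefore holds with absolute constants.

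*The trajectory.* With probability at least $1/2$, the samples $\xi_0,\dots,\xi_{T-1}$ are pairwise orthogonal. Assume this, and let $S=\{\xi_0,\dots,\xi_{t_0-1}\}$. We claim by induction that the $y$-part of $p_t$ is $\frac{\lambda_t}{t+1}\sum_{k\le t}\xi_k$. Given the claim at earlier times, (8) shows that the $y$-part of $\theta_{1,t}$:

- has fewer than $t_0$ nonzero coordinates if $t<t_0$;
- lies in $Y_S$ if $t=t_0$;
- has at least $t_0+1$ coordinates of magnitude at least $1/(2T^2)\ge\delta$ if $t>t_0$.

Hence the functions $g_{S'}$ contribute only at time $t_0$, when $z=0$ and $\nabla g_S=\delta e_S$. This proves the claim, and it shows that $z$ remains a multiple of $e_S$.

Let $q_t$ be the $e_S$-coordinate of $p_t$. Put $A_t=\frac12\sum_{k\le t}q_k$ and $b_t=\frac{t_0}{t+1}-\frac{t_0}{2N}$. Then $q_t=0$ for $t<t_0$, and $q_{t_0}=\lambda_{t_0}b_{t_0}\delta$. For $t>t_0$,
$$q_t=\lambda_t(b_t-\varepsilon)\operatorname{clip}(q_{t-1}+A_{t-3}),\tag{9}$$
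where clip is the projection onto $[-1,1]$.

For $t_0\le t<t_1$ we have $b_t\ge3/8$. Thus $A_{t_0}\ge T^{-5}$, and for $t_0<t<t_1$,
$$A_t-A_{t-1}\ge\tfrac1{16}\lambda_t\min\{A_{t-3},1\}.$$
These times contain at least $\Sigma/19-1$ disjoint consecutive runs whose stepsizes sum to a number in $[18,19]$. Discarding its first two steps, a run starting just after time $k$ increases $A$ by at least $\min\{A_k,1\}$. Therefore
$$A_{t_1-1}\ge\Sigma/19-5\log_2T-1,\qquad F(\bar\theta_T)\ge\tfrac\varepsilon2\big(A_{T-1}-\tfrac12\big).\tag{10}$$

*Part 1.* Take $t_0=\lceil T/2\rceil$, $t_1=T$ and $\varepsilon=1/4$. Then $\Sigma\ge c\lambda_0T^{1-v}$, and (10) gives the result.

*Part 2.* Take $\varepsilon=1/(200\log_2^2T)$. For $j\ge2$, call the window $[2^j,2^{j+1})\cap[0,T)$ *heavy* if its stepsizes sum to at least $200\log_2T$.

If a heavy window exists, let $[t_0,t_1)$ be the last one. Then $A_{t_1-1}\ge3$ and $\varepsilon\sum_{t_1\le t<T}\lambda_t\le1$. Since $|q_t|\le1$, the argument of clip in (9) is at least $A_{t-1}-2$. Since $b_t\ge0$, induction gives $q_t\ge-\varepsilon\lambda_t$ and $A_t\ge5/2$ for $t_1\le t<T$. Hence $F(\bar\theta_T)\ge\varepsilon$.

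If no window is heavy, then $\sum_{t<T}\lambda_t\le2/\varepsilon$. Give learner 1 the deterministic scalar loss $\varepsilon U(\theta-2)$ instead. By (8), $|\bar\theta_T|\le1$, so the error is at least $\varepsilon/4$. ∎

### B. Proof of Lemma 1

(i) Within a group, let $\Pi_S$ be the projection onto $E_S$. For $S\ne S'$, we have $\|\Pi_S\Pi_{S'}\|\le1-1/t$, and hence $\|\Pi_S+\Pi_{S'}\|\le2-1/t$. If $w\ne0$ lay in the supports of both cutoffs, then
$$\langle w,(\Pi_S+\Pi_{S'})w\rangle\ge(2-0.9/t)\|w\|^2,$$
which is impossible. So near any $w\ne0$, at most one reading of kind (R3) in the group is nonzero.

Direct differentiation of that reading gives
$$|\sigma_\alpha|\le C\delta t^{1/2}\|w\|,\qquad\|\nabla\sigma_\alpha\|\le C\delta t^{3/2},\qquad\|\nabla^2\sigma_\alpha\|\le C\delta t^{5/2}/\|w\|.$$
Along a line, $w$ vanishes either identically or at most once. The groups are disjoint, the readings (R1) form $Q_\xi\zeta$, and the readings (R2) form a linear map of norm at most $2\delta$. Summing proves (i).

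(ii) If $\zeta\in V$, its restriction to the group $(h,k)$ lies in $E_{S_k}$, and vanishes unless $h$ is true. Write $T_{h,k}=\sum_{\xi'\in S_k}\zeta_{h,\xi'}$. The only readings that can be nonzero have a true history $h$, and they equal
$$\zeta_h\ \ (S_i\text{ in }h),\qquad\delta(\zeta_h+T_{h,i}/t)\ \ (i\text{ new},\ h\ne\emptyset),\qquad\delta(T_{h,k}+\zeta_{hS_k})\ \ (k\text{ new}).\tag{11}$$
Where the third reading is nonzero, its cutoff is locally one. The gradients are therefore
$$e_h,\qquad\delta(e_h+e_{h,\xi}),\qquad\delta\Big(\sum_{\xi'\in S_k}e_{h,\xi'}+e_{hS_k}\Big).$$
All assertions in (ii) follow from these formulas.

(iii) Use the true $\zeta_h$ and the sums $T_{h,k}$ as coordinates $X$ on $V$. Then $\langle M,\zeta\rangle=\sum_XM_XX$, where $M_X$ is the corresponding label weight.

Each $X$ is the first variable of exactly one reading in (11). Let $\tilde\sigma_X$ be that reading with any prefactor $\delta$ removed. Each $X$ also occurs as the second variable of at most one reading. It does so with a coefficient in $(0,1]$, and the first variable of that reading has smaller weight.

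Solving this triangular system in order of increasing weight gives
$$\langle M,\zeta\rangle=\sum_Xc_X\tilde\sigma_X,\qquad0\le c_X\le M_X.$$
By the choice of weights, the reading $\alpha$ with first variable $X$ satisfies $d_\alpha(\sigma_\alpha)_+\ge M_X(\tilde\sigma_X)_+$. Summing over $X$ proves (iii). ∎

### C. Proof of Lemma 2

Fix $x\in W$ and average all gradients over $\xi\in S_i$. The linear term of $G_\xi$ has its averaged gradient in $W$, because $M_{\emptyset,\xi}=\delta^{-2}$.

Let $\zeta\in V$. By (3), only positive readings have $\eta_\alpha\ne0$. Lemma 1(ii) shows that $H_\rho(s,\zeta)$ is the same for all $\xi\in S_i$. It also shows that the averaged gradient of $H_\rho$ is $(\Theta,g)$, where
$$g\in V,\qquad\langle M,g\rangle=\langle d,\eta\rangle.$$
If the maximum is tight, then $\langle M,g\rangle=\rho\Theta$.

The maxima defining $P_j^\pm$ are always tight on $W$. Otherwise (4) and Lemma 1(iii) would give $\pm y_j>0$ and $\pm3\beta^jy_j<\pm\beta^jy_j/3$. Their averaged gradients $\pm(\Theta,3g)$, placed in block $j$, therefore lie in $W$. The same follows for $a$ and $b$.

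If the maximum defining $\Phi$ is tight, its averaged gradient is $(\Theta,\sqrt2g)$ in block $j$ and $-(\Theta,\sqrt2\beta g)$ in block $j+1$. This vector also lies in $W$. It remains to show that $\partial_\Phi\psi=0$ when this maximum is not tight.

In that case, put $s=y_j-y_{j+1}$ and $\pi=\sigma(z_j-\beta z_{j+1})_+$. By (4),
$$s>0,\qquad2\langle d,\pi\rangle<\beta^js,\qquad\Phi=\tfrac12s^2+\|\pi\|^2.$$
Lemma 1(iii) gives
$$\langle d,\pi\rangle\ge\beta^j(y_j-\beta^2y_{j+1})=\beta^j(s-y_{j+1}/4).$$
Hence $y_{j+1}>2s$ and $y_j>3s$. In particular, $a\ge\frac12y_j^2\ge\frac92s^2$.

The pair $(y_j,\frac23\pi)$ is feasible in (2) for $P_j^+$, and the pair $(s,\frac23\beta\pi)$ is feasible for $P_{j+1}^-$. Adding their values and using the linearity of $\sigma$ on $V$ gives
$$a\ge\tfrac12y_j^2-sy_{j+1}-\tfrac12s^2+2\|\pi\|^2-\tfrac29(1+\beta^2)\|\pi\|^2=\tfrac12y_{j+1}^2+\tfrac32\|\pi\|^2.$$
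Consequently $\Phi\le(\frac19+\frac23)a$, so $D/A\le\sqrt{7/9}<0.89$. By (5), $\psi$ is locally independent of $\Phi$. The chain rule completes the proof. ∎

### D. Proof of Lemma 3

*Smoothness.* Projection onto a convex cone is 1-Lipschitz, and $0\le\eta_\alpha\le|\sigma_\alpha|$. Along a line, $H'=\Theta s'+\langle\eta,\sigma'\rangle$. This derivative is continuous even where a group vanishes, because the corresponding $\eta_\alpha$ tend to zero there. Almost everywhere,
$$H''=\Theta's'+\langle\eta',\sigma'\rangle+\langle\eta,\sigma''\rangle,\qquad\|(\Theta',\eta')\|\le\|(s',\sigma')\|.\tag{12}$$
By Lemma 1(i) and $\delta t^2\le1$, the functions $a,b,\Phi$ are $C$-smooth. They are also nonnegative. So each $U\in\{A,B,D\}$ satisfies $|U'|\le C$ and $|U''|\le C/U$ along unit-speed lines, wherever $U>0$.

In either term of (5), the variables among $A,B,D$ on which the term locally depends are within constant factors of one another and are at least $c\gamma$. Using $0\le\phi''\le1$ and $|\phi'''|\le C/\gamma$, we obtain two facts.

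- In the variables $U,\tilde U\in\{A,B,D\}$, we have $|\partial_U\psi|\le CU$ and $|\partial_U\partial_{\tilde U}\psi|\le C$.
- In the variables $\mathbf p=(a,b,\Phi)$, the function $\psi$ is smooth on $[0,\infty)^3$. Its derivatives of orders $1,2,3$ are bounded by $C$, $C\gamma^{-2}$, $C\gamma^{-4}$.

Thus each link is $C$-smooth. Each block $(y_j,z_j)$ enters at most two links, so $G_\xi$ is $C$-smooth.

*The link at $z=0$.* Let $\mathbf p_0(y)$ be the value of $\mathbf p$ at $z=0$, where $H_\rho(s,0)=\frac12s_+^2$. With $s_j=y_j-y_{j+1}$, there are three cases.

- If $s_j\le0$, then $D=0$ and $A\le B$.
- If $s_j>0$ and $y_j\ge0\ge y_{j+1}$, then $D=s_j\ge A$.
- If $s_j>0$ and $y_jy_{j+1}>0$, then $\{A,B\}=\{|y_j|,|y_{j+1}|\}$ and $D=A-B=s_j$. In this case $D\le0.9A$ implies $B\ge0.1A$.

In each case, (5) gives $\psi(\mathbf p_0)=\phi(s_j)$. The same cases show that, at $\mathbf p_0$,
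$$\partial_\Phi\psi\ne0\ \Rightarrow\ s_j\ge\gamma/2,\qquad(\partial_a\psi,\partial_b\psi)\ne0\ \Rightarrow\ |y_j|,|y_{j+1}|\ge\gamma/10.\tag{13}$$

*Comparison.* Work along a unit-speed line in the ball $\|x\|\le3$. Let $\varkappa_\xi$ be $\delta t^2$ plus the sum of $\|\sigma\|+\|\sigma'\|$ over the five copies of $H$ in the link.

The projection of $(s,0)$ is $(s_+,0)$, so $\|(\Theta-s_+,\eta)\|\le\|\sigma\|$. Also $0\le H-\frac12s_+^2\le\frac12\|\sigma\|^2$. Hence
$$\|\mathbf p-\mathbf p_0\|+\|\mathbf p'-\mathbf p_0'\|\le C\varkappa_\xi.$$

For $s\ne0$, positive homogeneity of the projection gives $\Theta-s_+=|s|\,k(\sigma/|s|)$. Here $k$ depends on $s$ only through its sign, is 1-Lipschitz, and vanishes at zero. Therefore
$$|(\Theta-s_+)'|\le\|\sigma'\|+2\|\sigma\|\,|s'|/|s|.$$
By (12), it follows that $|(H-\frac12s_+^2)''|\le C\varkappa_\xi/\gamma$ wherever $|s|\ge\gamma/10$.

The derivative bounds on $\psi$ give
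$$\big(\psi(\mathbf p)-\psi(\mathbf p_0)\big)''=\langle\nabla\psi(\mathbf p_0),\mathbf p''-\mathbf p_0''\rangle+O(\gamma^{-4}\varkappa_\xi).$$
By (13), the inner product involves only copies of $H$ with $|s|\ge\gamma/10$. The whole expression is therefore $O(\gamma^{-4}\varkappa_\xi)$.

*Averaging.* Each history contains at most $t$ elements of $\Xi_i$. For uniform $\xi\in\Xi_i$, this gives $\mathbb E\|Q_\xi\zeta\|^2\le(t/N)\|\zeta\|^2$. Lemma 1(i) then yields $\mathbb E\varkappa_\xi\le C\delta t^2$.

Summing over the links bounds the second derivative of $\mathbb EG_\xi-G$ by $CK\gamma^{-4}\delta t^2=CKt^2\sqrt\delta$. At the origin, this function vanishes and its gradient has norm at most $2\delta^2$. The remaining bounds follow by integration. ∎
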